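# Depth Cannot Replace Dense Connections: A Tight Memory Bound for the Transformer Residual Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

DenseFormer and DeepCrossAttention (DCA) let each of $L$ transformer blocks read its own combination of all earlier outputs. A single residual stream can hold the same information if it is $L+1$ times wider. We prove that this widening is necessary up to a constant, even for a much deeper model. We give an in-context lookup task on $n$ tokens that an $L$-layer DCA model of width $d$ solves exactly. At comparable precision, a standard causal transformer needs width $\Omega(Ld)$ at every depth up to order $\log n/\log\log n$. Under the usual parameter count, it needs $\Omega(L^2)$ times as many parameters at any depth. Multi-stream architectures of width $d$ need $\Omega(L)$ streams in the same depth range. These results follow from a depth–memory trade-off that is tight up to constants. The lower bound allows arbitrary feed-forward maps. It covers hard attention, and softmax attention that tolerates inverse-polylogarithmic numerical error.

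## 1 Introduction

In a standard transformer, the blocks acting on a token communicate through one running sum. Heddes et al. (2025) argue that this sum dilutes information. Their DCA architecture replaces it with learned combinations of earlier outputs, and they report that this is more parameter-efficient than enlarging the model.

Their trade-off theorems concern linear networks whose layer ranks add up to less than the width. In an actual transformer the ranks add up to many times the width, and rank no longer separates the architectures.

**Dilution as a memory constraint.** Is information lost from the running sum really lost? A deeper model could keep a few carefully encoded combinations and recompute the rest. It could also prepare shortcuts at other token positions. To show that cross-layer connections supply something that depth does not, one must exclude all such strategies.

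**Our contribution.** We exclude them for a task consisting of $H$ chains of $L$ table lookups. Each address is a linear combination of all earlier results in its chain. A DCA model with static weights solves the task with $L$ layers and $\Theta(H\log n)$ bits per layer output. We show that a $T$-layer model needs $T\ge L$, and that the number of bits it must carry between layers is

$$\Theta\Big(\big(H+L+HL^2/T\big)\log n\Big).$$

The term $L\log n$ does not decrease with depth. For $H=1$ it gives a separation by a factor $\Theta(L)$, the largest possible for any task. The last term gives a separation at context lengths polynomial in the width.

The result concerns representation, and says nothing about training. It holds in the depth range specified in Theorem 4.2. For softmax attention it assumes that the answer survives small numerical errors, a property that our constructions have.

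## 2 Related Work

DenseFormer (Pagliardini et al., 2024), DCA, MUDDFormer (Xiao et al., 2025) and Attention Residuals (Kimi Team, 2026) retain earlier layer outputs. Hyper-Connections (Zhu et al., 2024) and the truncated variant $k$-DCA retain a fixed number of vectors. Zhang (2026) compares such designs through their mixing operators. We know of no earlier separation that lets the competitor change its nonlinear blocks and add layers freely.

Chen, Peng and Wu (2024) prove unconditional lower bounds for multi-layer decoders on function composition, and our task is modeled on theirs. They need no assumption on numerical error, but their task becomes easy with one more layer. Other results suggest that width is dispensable. Depth can replace width in ReLU networks at polynomial cost (Vardi et al., 2022). With polynomial padding, logarithmically many bits per token already give transformers the power of a full circuit class (Svete et al., 2026).

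Our proof uses several known ideas. Hard attention has bounded-depth circuits (Hao et al., 2022), so the switching lemma applies (Håstad, 1986; Linial et al., 1993). Planting a structure and showing that no gate depends on much of it is due to Rossman (2008). Inferring stored information from future oracle queries is the ex post facto method (Dwork et al., 2005; Alwen and Serbinenko, 2015). The checkpoint argument in Lemma C.2(b) is adapted from Alwen et al. (2017).

Ordinary pebbling bounds cannot give our result, because every $L$-node acyclic graph of bounded in-degree can be pebbled with $O(L/\log L)$ pebbles (Hopcroft et al., 1977). The two new steps are a linear space bound for dense linear dependencies and a reduction from deep transformers to a bounded-memory lookup model.

## 3 Method

**Notation.** Logarithms are in base two and $[L]=\{1,\dots,L\}$. Asymptotic notation hides absolute constants.

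Write $o_0$ for a token's embedding and $o_u$ for the output of block $u$. In a standard transformer, block $v$ reads $\sum_{u<v}o_u$. In GRN-v1, the DenseFormer special case of DCA, it reads $\sum_{u<v}b_{vu}o_u$ with scalar weights $b_{vu}$. The final readout is another such sum. Our constructions use no normalization and round block outputs to $p$-bit integers.

### 3.1 Networks with bounded memory

The lower bound applies to a general $T$-layer **causal network** on $n+1$ tokens. Position $i$ holds a bit string $s_i^t$ after layer $t$. The initial state $s_i^0$ is any function of $i$ and its token.

Each layer has a number of **channels**, corresponding to the output coordinates of its attention heads. At position $i$, a channel gives each $j\le i$ a real score depending on $(i,s_i^{t-1},j,s_j^{t-1})$ and a real value $\mathrm{val}_j$ depending on $(j,s_j^{t-1})$. With softmax attention it returns the softmax-weighted mean of the values. With hard attention it returns the value of the highest-scoring token, breaking ties by position.

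The new state $s_i^t$ is any function of $t$, $i$, $s_i^{t-1}$ and the channel outputs. The answer is any function of $s_{n+1}^T$. The network has **memory** $S$ if the states of the last position lie in $\{0,1\}^S$.

A softmax network answers an input correctly **with tolerance $\delta$** if it remains correct whenever each channel output is perturbed by at most $\delta\max_{j\le i}|\mathrm{val}_j|$.

This model allows normalization, gating, arbitrary positional encodings and feed-forward blocks of any size. An architecture that carries $k$ vectors of width $D$ and precision $p$ has memory $kDp$. A standard transformer carries one vector, Hyper-Connections carry one per stream, and $k$-DCA carries $k+2$. Full $L$-layer DCA carries $L+1$.

### 3.2 Mixing matrices

Let $M$ be a strictly lower triangular $L\times L$ matrix. In formal variables $Y_1,\dots,Y_L$ over $\mathbb Q$, put $A_v=\sum_{u<v}M_{vu}Y_u$.

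Let $\pi=(v_1,\dots,v_m)$ be a list of distinct elements of $[L]$, and consider the sequence

$$A_{v_1},Y_{v_1},A_{v_2},Y_{v_2},\dots,A_{v_m},Y_{v_m}.$$

A listed element $v$ is **new** if $A_v$ is outside the span of the forms before it. Let $\operatorname{cost}(\pi)$ be the number of new elements. It counts the addresses that cannot be deduced when lookups are made in the order $\pi$.

An **inversion** of $\pi$ is a pair $(v,u)$ with $u<v$, where $v$ is listed and $u$ is listed later or not at all. Let $\operatorname{inv}(\pi)$ be the largest number of pairwise disjoint inversions.

**Lemma 3.1.** *Choose the entries below the diagonal of $M$ independently and uniformly from $[q]$, where $q=(3L)^{10}$. With probability at least $5/7$, every list $\pi$ satisfies $\operatorname{cost}(\pi)\ge\operatorname{inv}(\pi)/4$.*

We fix such a matrix for the rest of the paper.

### 3.3 The dense lookup task

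Let $L\ge3$ and $H,\ell\ge1$. Set

$$\kappa=Lq,\qquad Q=\kappa^{700},\qquad \Gamma=\{0,\dots,Q-1\}^\ell,\qquad N=|\Gamma|,$$

and assume $HL\le N$. The set of keys is $\mathcal K=\{0,\dots,\kappa Q-1\}^{7\ell}$. Its size is $n=N^{7.01}$.

The first $n$ positions are identified with the keys, and they list a table $f:\mathcal K\to\Gamma$. The last token is a query $x=(\alpha_h,\beta_h,\gamma_h)_{h\in[H]}$, with $\alpha_h,\beta_h\in\Gamma^5$ and $\gamma_h\in\Gamma^2$.

Each **node** $(h,v)\in[H]\times[L]$ has an address, two salts and a label, defined in integer arithmetic by

$$a_{h,v}=\gamma_h+\sum_{u<v}M_{vu}\,y_{h,u},\qquad \omega_{h,v,b}=\alpha_h+(2v+b)\beta_h\quad(b=0,1),$$

$$y_{h,v}=\big(f(\omega_{h,v,0},a_{h,v}),\ f(\omega_{h,v,1},a_{h,v})\big)\in\Gamma^2 .$$

All these keys lie in $\mathcal K$. The required answer is $(y_{h,L})_{h\in[H]}$.

## 4 Theoretical analysis

We first determine the memory that the task requires and then compare architectures. All proofs are in the appendices.

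### 4.1 Trade-off between depth and memory

**Theorem 4.1.** *The following softmax networks answer every input correctly with tolerance $1/(4Q)$.*

*(i) An $L$-layer attention-only GRN-v1 transformer with $2H$ heads, width $d=\Theta(H\ell)$ and precision $p=\Theta(\log L)$. In particular, $dp=\Theta(H\log n)$.*

*(ii) For every $T\ge L$, a standard $T$-layer transformer with the same precision and memory $O\big((H+L+HL^2/T)\log n\big)$.*

Our main result is that part (ii) is optimal.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Suppose a $T$-layer causal network with memory $S$ answers at least half of the inputs correctly. It may use hard attention, or softmax attention with tolerance $\delta$. Let the integer $R$ be at least $\log n$, $HL$, the length of every state, the number of channels per layer, and, for softmax, $1/\delta$. If*

$$T\log R\le c\log n, \tag{4.1}$$

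*then $T\ge L$ and*

$$S\ \ge\ c\,\Big(H+L+\frac{HL^2}{T}\Big)\log n .$$

*The bound $S\ge cH\log n$ holds even without (4.1).*

### 4.2 Comparison of architectures

**Corollary 4.3.** *Fix $L$, let $\ell$ be sufficiently large, and take $d,p$ from Theorem 4.1(i). Consider a $T$-layer network carrying $k$ vectors of width $D$ and precision $O(p)$, with $O(kD)$ channels. Suppose it is correct on half of the inputs, with hard attention or with tolerance $1/\log n$.*

*(i) If $H=1$ and $T\le c\log n/(2\log\log n)$, then $kD=\Omega(Ld)$.*

*(ii) If $H=1$ and $k=1$, then $TD^2=\Omega(L^3d^2)$ for every $T$.*

*(iii) If $H=\lceil n^{c/(3L^2)}\rceil$, so that $n$ is polynomial in $d$, then $TkD=\Omega(L^2d)$ for every $T$.*

By part (i), Hyper-Connections and truncated DCA of width $d$ need $\Omega(L)$ vectors to match full DCA. No task gives a larger memory gap, since DCA itself has memory $(L+1)dp$.

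Part (ii) compares model sizes. Under the usual count of $\Theta(D^2)$ parameters per block, DCA uses $O(Ld^2+L^2)$ parameters. Every shape of standard transformer uses $\Omega(L^2)$ times as many.

### 4.3 Insights from the analysis

**Role of the residual weights.** If all $M_{vu}$ were one, then $a_{h,v+1}=a_{h,v}+y_{h,v}$ and a running sum would solve the task. The separation comes entirely from giving different blocks different weights.

**Role of recomputation.** A model may repeat lookups as often as its depth allows. Lemma C.2 shows that every schedule has a moment when the upcoming lookups contain $\Omega(L)$ disjoint inversions. By Lemma 3.1, $\Omega(L)$ of the upcoming addresses then cannot be deduced from the lookups before them. They must come from memory, however that memory is encoded.

**Role of the context.** Table tokens can precompute, but they do not see the query. The salts ensure that no table token depends on two of the relevant entries. Attention can also search the table by value. Splitting each label over two entries defeats this, because one value is only half as long as an address.

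**Role of numerical tolerance.** Tolerance lets us replace a softmax average by a few samples. The hidden states then have low sensitivity to the table. Our argument does not cover networks that depend on much finer numerical distinctions.

## 5 Conclusion

Dense cross-layer connections can be worth a factor $\Theta(L)$ in residual width, and within our model additional depth does not recover this factor. This gives a precise form to the dilution hypothesis for deep nonlinear transformers. The constants are large and we have not optimized them. It remains open to remove the tolerance assumption and to determine the trade-off beyond the range (4.1).

## A Proof of Lemma 3.1

Suppose $\pi$ has $r\ge1$ disjoint inversions $(v_j,u_j)$, while its set $W$ of new elements has size less than $r/4$. Put $U=\{u_1,\dots,u_r\}$. For a form $A$, write $A|_U$ for the result of setting all variables outside $U$ to zero.

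Append the unlisted elements of $U$ to $\pi$. Going through this list, write down $A_v|_U$ when $v\in W$, and $Y_v$ when $v\in U$. These $r+|W|$ generators span a space of dimension $r$. So exactly $|W|$ of them lie in the span of their predecessors.

Let $Z_j$ be the span of the generators written before reaching $v_j$. Since $u_j$ comes after $v_j$, at most $|W|$ indices $j$ have $Y_{u_j}\in Z_j$. If $v_j\notin W$, then $A_{v_j}$ is spanned by the earlier $Y$-forms and the earlier new $A$-forms, so $A_{v_j}|_U\in Z_j$. Hence more than $r/2$ indices satisfy

$$v_j\notin W,\qquad Y_{u_j}\notin Z_j,\qquad A_{v_j}|_U\in Z_j. \tag{A.1}$$

A *pattern* specifies the $r$ pairs, the set $W$, and the relative order of these at most $3r$ elements. There are at most $L^{2r}(3L)^{3r}$ patterns.

Fix a pattern and condition on the rows of $M$ indexed by $W$. This fixes every $Z_j$. The rows $v_j\notin W$ remain independent. If $Y_{u_j}\notin Z_j$, then given the rest of row $v_j$, at most one value of $M_{v_ju_j}$ puts $A_{v_j}|_U$ in $Z_j$. So (A.1) holds for more than $r/2$ indices with probability at most $2^rq^{-r/2}$. The total failure probability is at most

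$$\sum_{r\ge1}\big(54L^5/\sqrt q\big)^r=\sum_{r\ge1}(2/9)^r=2/7.\qquad\square$$

## B Proof of Theorem 4.1

**(i)** The embedding has fields for a key, its coordinatewise squares, a value, the constant one, and all the $\alpha_h,\beta_h$. It also has one label field for each $h$.

Table token $j$ holds $j$, its squares and $f(j)$. The query token holds the $\alpha_h,\beta_h$, holds $\gamma_h$ in label field $h$, and has a one in the first square coordinate. Every token holds the constant, and all other entries are zero.

Block $v$ reads $o_0+\sum_{u<v}M_{vu}o_u$ and writes only to the label fields. Assume inductively that each earlier block $u$ wrote $y_{h,u}$ at the last position. Then label field $h$ of the input to block $v$ contains $a_{h,v}$ there. So $j^*=(\omega_{h,v,b},a_{h,v})$ is a linear function of that input.

Head $(h,b)$ uses the bilinear score

$$\tau\big(2\langle j^*,\text{key}\rangle-\text{sum of the square field}\big),\qquad \tau=\ln(8nQ).$$

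Table token $j$ scores $\tau(\|j^*\|^2-\|j-j^*\|^2)$, and the query token scores $-\tau$. Thus $j^*$ wins by at least $\tau$, and the other tokens have total weight at most $1/(8Q)$.

The head copies the value field to half $b$ of label field $h$. Its error per coordinate is less than $1/8$, and the allowed perturbation adds less than $1/4$. Rounding therefore gives $f(j^*)$ exactly.

Outputs at table positions round to integers in $[0,Q-1]$ and never affect keys or values. The readout selects $o_L$. All stored numbers are integers below $(\kappa Q)^2$, which gives the stated width and precision.

**(ii)** Process the chains in batches of size $H'=\lceil H/\lfloor T/L\rfloor\rceil\le1+2HL/T$, using $L$ layers per batch. Give each intermediate label of the batch its own scratch field. The query projections can then form the addresses, and the heads work as in (i).

The last layer of a batch writes to permanent answer fields. Its feed-forward block clears each scratch coordinate $z\ge0$ by adding $-\mathrm{ReLU}(z)$. Unused layers output zero. The width is $O((H+H'L)\ell)$, as required. $\square$

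## C Proof of Theorem 4.2

Since $R\ge\log n$, condition (4.1) with small $c$ makes $N$ as large as we wish. Terms $o(1)$ tend to zero with $N$.

A **lookup machine** is defined as follows. The offsets $\gamma_h$ are fixed. The labels $y_{h,v}$ are independent and uniform in $\Gamma^2$, and they determine the addresses as in Section 3.3. The machine has states $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed.

At step $t\in[T]$ it forms a list $\mathcal L_t(\sigma_{t-1})$ of at most $N^{1.2}$ addresses. A node is **opened** at this step if its address is in the list. The next state is a function of $t$, $\sigma_{t-1}$, and the names, addresses and labels of the opened nodes. The output is a function of $\sigma_T$.

We use two lemmas, proved below.

**Lemma C.1.** *Under the hypotheses of Theorem 4.2, including (4.1), some lookup machine with the same $S$ and $T$ outputs $(y_{h,L})_h$ with probability at least $1/3$.*

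**Lemma C.2.** *Suppose a subset of $[L]$ is opened at each of the steps $1,\dots,T$. Suppose every element is opened, and the first opening times of $1,\dots,L$ are strictly increasing. For $0\le t<T$, let $\pi_t$ list the elements opened after step $t$, in order of their first such opening, with ties in decreasing order of the elements. Then*

$$\text{(a)}\ \ \max_t\operatorname{inv}(\pi_t)\ge L/8,\qquad\qquad\text{(b)}\ \ \sum_t\operatorname{inv}(\pi_t)\ge L^2/12.$$

Take the machine from Lemma C.1.

**Nodes are first opened in order.** Suppose that for some $v\ge2$, node $(h,v)$ is opened at step $t$ while $(h,v-1)$ has not been opened before $t$. Take the earliest such $t$. Then no node $(h,v')$ with $v'\ge v-1$ was opened before $t$.

The modified machine that never opens those nodes therefore reaches the same $\sigma_{t-1}$. Its run does not depend on $y_{h,v-1}$. Given the other labels, $a_{h,v}$ is an injective function of $y_{h,v-1}$. So it lies in the modified machine's list with probability at most $N^{-0.8}$. Summing over $h,v,t$ gives $HLT\,N^{-0.8}=o(1)$.

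**The last nodes are opened.** If $(h,L)$ is never opened, the output equals that of the machine modified never to open it. That output is independent of $y_{h,L}$. So the probability of a correct answer with some $(h,L)$ unopened is at most $HN^{-2}=o(1)$.

**Memory bounds the cost.** Fix $t<T$, a state $\sigma$, and a schedule that assigns each node a step in $\{t+1,\dots,T\}$ or $\infty$. Let $\mathcal Y$ be the set of label vectors for which the machine, started from $\sigma$ after step $t$, has exactly these first opening times.

Sort the nodes with finite times by time, breaking ties by decreasing $v$. For each, write down its address form and then its label form, using separate variables for each chain. Append the label forms of the remaining nodes. Call a form a *pivot* if it is outside the span of its predecessors.

There are $HL$ pivots. The number $\chi$ of address pivots is the sum over $h$ of the costs of the induced lists. The pivot values up to any point determine the values of all forms up to that point. Together they determine $y$.

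A label pivot has at most $N^2$ values. Now consider an address pivot scheduled at step $s$. For $y\in\mathcal Y$, the earlier values give the addresses and labels of all nodes opened in steps $t+1,\dots,s-1$. They therefore determine $\sigma_{s-1}$, so the pivot has at most $N^{1.2}$ values. It follows that

$$\Pr[y\in\mathcal Y]\le N^{-0.8\chi}.$$

Define $B$ by

$$0.8\,B\log N=S+3HL\log(T+1). \tag{C.1}$$

Let $\pi_{h,t}$ be the list of Lemma C.2 for chain $h$ in the actual run. There are at most $T2^S(T+1)^{HL}$ choices of time, state and schedule. Hence, except with probability $T(T+1)^{-2HL}\le1/64$,

$$\sum_h\operatorname{cost}(\pi_{h,t})<B\qquad\text{for all }t<T. \tag{C.2}$$

**Combining the bounds.** Since $1/3>1/64+o(1)$, some run opens all nodes, first opens each chain in order, and satisfies (C.2). In particular $T\ge L$. Lemmas 3.1 and C.2 give

$$B\ge L/32,\qquad B\ge HL^2/(48T).$$

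By (4.1), we have $T+1\le R$ and $3HL\log(T+1)\le24c\,HL\log N/T$. For small $c$ this is at most $0.4B\log N$. Then (C.1) gives $S\ge0.4B\log N$.

It remains to show $S=\Omega(H\log n)$. Step 3 below shows, without using (4.1), that the correct answer is uniform on $N^{2H}$ values when the salts are distinct. The salts fail to be distinct with probability at most $4N^{-3}$. The network has at most $2^S$ possible answers, so $1/2\le2^SN^{-2H}+4N^{-3}$. Combining the three bounds and decreasing $c$ proves the theorem. $\square$

### C.1 Proof of Lemma C.1

Put $K=8R^4$. By (4.1), we may take $c$ so small that each factor $K^{O(T)}$ below is at most $N^{0.01}$. In particular $2HL\le N^{0.01}$.

**Step 1: Replace averages by selections.** An *item* is a pair consisting of a position and a state. In a *selection network*, each position has at most $K$ heads per layer. Each head has a linear order on items, determined by the layer, the head, and the querying position and state. It retrieves the best item among positions up to its own. The new state is a function of the old state and the retrieved items.

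A hard-attention network already has this form. For softmax, adding independent standard Gumbel variables to the scores makes the maximizer a sample from the softmax distribution. Replace each channel by the mean of $8R^3$ such samples, with fresh noise for each layer and position.

By Hoeffding's inequality, the error exceeds $\delta\max_j|\mathrm{val}_j|$ with probability at most $2e^{-4R}\le2n^{-4}$. A union bound shows that, on any fixed input, the sampled run is an allowed perturbation with probability $1-o(1)$. Fix the noise by averaging. We obtain a deterministic selection network that is correct on a fraction $1/2-o(1)$ of the inputs.

The **record** of a table token consists of its initial state and all items that it retrieves. It has at most $K^3$ bits and determines all states of that token. By causality, it depends only on the table.

**Step 2: Low sensitivity.** Let $F$ be a uniformly random table. An **edit** $e=(j,z)$ sets entry $j$ to $z$, producing a table $F^e$. For a function $\phi$ of the table, let $I_\phi(F)$ be the number of edits with $\phi(F^e)\ne\phi(F)$.

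The predicates "table token $i$ has state $s$ after layer $t$" and "this head of token $i$ retrieves this item" have small-depth circuits in the inputs $[F(j)=z]$:

- A retrieval predicate is an OR, over querying states, of an AND. The AND checks the querying state, checks that the item is present, and checks that no better item is present.
- A state predicate is an OR of at most $2^K(n2^K)^K$ ANDs, one for each choice of old state and retrieved items.

So any OR of these predicates has an AND/OR/NOT circuit of depth $\Delta=O(T)$ with at most $2^r$ gates, where $r=K^3$. Call such an OR *simple*. Every record bit is simple.

We use the following standard consequence of the switching lemma (Håstad, 1986; see Beame, 1994). There is an absolute constant $C$ such that the following holds for every circuit of depth $\Delta$ with at most $2^r$ gates. Leave each variable free independently with probability $\rho=(Cr)^{-\Delta}$, and fix the others uniformly. Then the restricted function has decision-tree depth less than $r$, except with probability $2^{-r}$.

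*Claim. Let $\phi$ be a random simple function, independent of $F$, and let $\lambda=r/\rho+1=K^{O(T)}$. Then*

$$\Pr_F\big[\mathbb E_\phi I_\phi(F)>\lambda N\big]\le 2n2^{-r}. \tag{C.3}$$

To prove this, draw two independent uniform tables and a uniform $\xi\in\{0,1\}^n$. Let $\xi_j$ choose which table supplies $F(j)$. With the two tables and $\phi$ fixed, $\phi(F)$ is computed from $\xi$ by a circuit of the same size and depth. Let $X$ be the number of bits of $\xi$ whose flip changes its value. Then $\mathbb E[X\mid F]=\mathbb E_\phi I_\phi(F)/N$.

Take a random restriction that agrees with $\xi$ on the fixed bits. If $X\ge r/\rho$, it leaves at least $r$ sensitive bits free with probability at least $1/2$. The decision-tree depth is then at least $r$. Hence $\Pr[X\ge r/\rho]\le2^{1-r}$. Now (C.3) follows from Markov's inequality and

$$\mathbb E[X\mid F]\le r/\rho+n\Pr[X\ge r/\rho\mid F].$$

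Let $I_i$ count the edits that change the record of token $i$. Apply (C.3) to each record bit, and use $I_i\le nN$ on the exceptional event. This gives

$$\Pr\big[\max_i I_i>N^{1.01}\big]=o(1),\qquad \mathbb E I_i^2\le N^{2.02}. \tag{C.4}$$

**Step 3: Plant the computation.** Draw $F$, the query $x$ and all labels $y$ independently and uniformly. Compute salts and addresses from $x$ and $y$. Let $E$ be the set of $2HL$ **planted edits** that write the two halves of each label at their respective keys.

Two given salts coincide with probability at most $N^{-5}$. So all salts are distinct except with probability $(2HL)^2N^{-5}\le4N^{-3}$.

Fix an $x$ with distinct salts. Then the edited table $f=F^E$ has labels $y$. Each table $f$ arises from exactly one $y$ and exactly $N^{2HL}$ tables $F$. Thus $f$ is uniform, and the labels of a uniform table are uniform.

The planted edits are independent of $F$ and satisfy two bounds.

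- One planted edit takes any given value with probability at most $N^{-8}$. This uses the randomness of $\alpha_h$, $\gamma_h$ and the half-label that it writes.
- Two planted edits take any given pair of values with probability at most $N^{-10}$. Within a chain, two salts determine $(\alpha_h,\beta_h)$. Salts of different chains are independent.

**Step 4: Each token notices at most one planted edit.** Let $e,e'$ be edits with distinct keys. Token $i$ *couples* them if its record, on the square $F,F^e,F^{e'},F^{\{e,e'\}}$, depends on both edits.

In that case the record changes along an edge in each direction. Two such edges share a corner. For fixed keys and uniform new values, exchanging an old entry with its new value preserves the distribution, so the four corners are symmetric. The expected number of ordered pairs of edits coupled by $i$ is therefore at most $4\mathbb EI_i^2$.

By (C.4) and Step 3, some token couples two planted edits with probability at most

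$$(2HL)^2\cdot n\cdot4N^{2.02}\cdot N^{-10}\le4N^{-0.95}.$$

Let $E_i$ be the set of planted edits that, applied alone to $F$, change the record of token $i$. Similarly,

$$\mathbb E\sum_i|E_i|\le 2HL\cdot n\cdot N^{1.01}\cdot N^{-8}\le N^{0.03}.$$

Put $m=\lceil N^{0.1}\rceil$. With probability $1-o(1)$, the salts are distinct, no token couples two planted edits, and fewer than $m$ sets $E_i$ are nonempty. Call this event $\mathcal G$.

*Claim. On $\mathcal G$, we have $|E_i|\le1$, and token $i$ has the same record on $F^E$ as on $F^{E_i}$.*

Two edits in $E_i$ would be coupled, so $|E_i|\le1$. For all table tokens $i,j$, we also have

$$\operatorname{record}_i(F^{E_i\cup E_j})=\operatorname{record}_i(F^{E_i}). \tag{C.5}$$

This is immediate if $E_j\subseteq E_i$ or $E_i$ is empty. Otherwise it holds because token $i$ does not couple the two edits.

We prove the claim by induction over layers. The initial state of token $i$ depends only on entry $i$. At most one planted edit touches that entry, and if it changes the state then it lies in $E_i$. This gives the base case.

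Suppose the claim holds through layer $t-1$. Let $\iota$ be the item retrieved by some layer-$t$ head of token $i$ on $F^{E_i}$, and take any $j\le i$. By induction and (C.5), tokens $i$ and $j$ have the same states after layer $t-1$ on $F^E$ as on $F^{E_i\cup E_j}$. On the latter table the head retrieves $\iota$, again by (C.5).

So on $F^E$, the item of token $j$ is no better than $\iota$, and it equals $\iota$ when $j$ is the position of $\iota$. The head therefore retrieves $\iota$ on $F^E$. This proves the claim.

**Step 5: The last token sees few edits.** Fix a layer $t$, a state $\sigma$ of the last token, and one of its heads. Rank the table items of $F$ after layer $t-1$ in this head's order. Call the tokens with the best $m$ items *leaders*, and let $\theta$ be the $m$-th best item.

For a table $F'$, let $\mathcal A(F')$ be the set of its table items after layer $t-1$ that are at least as good as $\theta$. An edit $e$ is **visible** if $\mathcal A(F^e)\ne\mathcal A(F)$. A visible edit either changes a leader's state or raises a non-leader to $\theta$ or above.

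By (C.4), with probability $1-o(1)$ there are always at most $mN^{1.01}$ edits of the first kind.

For the second kind, let $J$ contain each table position independently with probability $1/(2m)$. Let $\phi_J$ indicate that some token in $J$ has an item at least as good as $\theta$. For fixed $\theta$, this function is simple. There are at most $2^{5K}$ choices of layer, state, head and item $\theta$. So by (C.3), with probability $1-o(1)$ we have $\mathbb E_JI_{\phi_J}(F)\le\lambda N$ for all these choices at once.

An edit of the second kind changes $\phi_J$ whenever $J$ contains the raised token and no leader. This has probability

$$\frac1{2m}\Big(1-\frac1{2m}\Big)^m\ge\frac1{4m}.$$

Hence there are at most $4m\lambda N$ edits of the second kind.

Let $\mathcal L_t(\sigma)$ consist of the address parts of the keys of all edits visible to some head. With probability $1-o(1)$ over $F$, for all $t$ and $\sigma$,

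$$|\mathcal L_t(\sigma)|\le5KmN^{1.01}\le N^{1.2}. \tag{C.6}$$

**Step 6: The machine.** Fix $x$ and a table $F$ satisfying (C.6). The machine starts in the last token's initial state and uses the lists above.

At each step it reconstructs the planted edits of the opened nodes. For each head, it starts from $\mathcal A(F)$ and makes all deletions and insertions that these edits cause individually. It selects the best of the resulting items and the last token's own item. It then applies the network's update rule. Its output map is that of the network.

On $\mathcal G$, this reproduces the last token's run on $(F^E,x)$. Indeed, by Step 4, $\mathcal A(F^E)$ is obtained from $\mathcal A(F)$ by combining the changes caused by individual planted edits. Only visible edits cause changes, and each visible planted edit belongs to an opened node. Finally, some leader is unchanged, so $\mathcal A(F^E)$ is nonempty and contains the best table item.

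With probability $1/2-o(1)$ over $(F,x,y)$, both (C.6) and $\mathcal G$ hold and the network is correct. So some fixed $(F,x)$ satisfying (C.6) gives a machine with success probability at least $1/3$ over $y$. $\square$

### C.2 Proof of Lemma C.2

**(a)** We grow a binary tree while scanning the steps backward, starting from the first opening of $L$. Initially $L$ is *active* and all other elements are *unused*.

To process step $s$, retire every active element opened at that step. Give each retired element the two largest unused elements as children. The children become active and are examined from step $s-1$ onward. If there are too few unused elements, halt without processing the step. Children are always smaller than their parents. Since $L\ge3$, the first step is processed.

Suppose step $s$ has just been processed. Let $u$ be active, and let its parent $v$ have retired at step $s_v\ge s$. Then $v$ is opened at step $s_v$, and $u$ is not opened in steps $s,\dots,s_v-1$. By the tie rule, $(v,u)$ is an inversion of $\pi_{s-1}$.

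Moreover, $u$ is first opened strictly before $v$ is, so $u$ is opened before step $s$. There is always an active element, so step $1$ is never processed. The procedure must therefore halt for lack of unused elements.

After $j$ retirements, $2j+1$ elements are used and $j+1$ are active. Halting implies $L-(2j+1)<2(j+1)$, so $j+1>L/4$. The active elements then have more than $L/8$ distinct parents, all of them retired. Choosing one active child of each parent gives the required disjoint inversions.

**(b)** Put $g=\lfloor L/2\rfloor$ and fix a residue class modulo $g$. Call the times $0\le t<T$ in this class, together with time $0$, *checkpoints*. The list $\pi_0$ has no inversions.

At each checkpoint, choose a maximum family of disjoint inversions. Let $X$ be the set of all their elements. By maximality, $X$ meets every inversion at every checkpoint.

We claim that at most $g$ elements lie outside $X$. Let $v$ be the largest such element, and let it be opened at step $s$. The last checkpoint $t<s$ satisfies $s-t\le g$. The elements outside $X$ form no inversion of $\pi_t$, and $v$ is listed. So their first openings after $t$ occur at distinct steps in $(t,s]$. This proves the claim.

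Thus $|X|\ge L/2$, and the values $\operatorname{inv}(\pi_t)$ in the residue class sum to at least $L/4$. Summing over the $g\ge L/3$ classes gives $L^2/12$. $\square$

## D Proof of Corollary 4.3

We have $S=O(kDp)$ and $dp=\Theta(H\log n)$. The last statement of Theorem 4.2 gives $kD=\Omega(d)$ at every depth. All three claims are immediate if $kD\ge L^2d$, so assume otherwise.

For $H=1$ and large $n$, we may take $R=\lfloor\log^2n\rfloor$. In the depth range of (i), Theorem 4.2 gives $T\ge L$ and $kD=\Omega(Ld)$. This proves (i), and it proves (ii) in that range. Beyond that range, $T\ge L^3$ for large $n$, and (ii) follows from $D=\Omega(d)$.

For (iii), the case $T\ge L^2$ follows from $kD=\Omega(d)$. If $T<L^2$, we may take $R=\lfloor n^{c/L^2}\rfloor$ for large $n$. Then (4.1) holds, and Theorem 4.2 gives $TS\ge cHL^2\log n$. Hence $TkD=\Omega(L^2d)$. $\square$
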